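\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\nd}{\mathsf{n}}
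\newcommand{\LWE}{\mathrm{LWE}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Am}{Am}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\re}{Re}

\title{A Computational Threshold for Evaluating Noisy ICA Solutions,\\ Assuming the Hardness of Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to cope with the failures of individual algorithms for Independent Component Analysis (ICA) is to run several of them and let a data-driven score choose among their outputs. We ask when such a choice can be made in polynomial time. We consider $k$ unknown sources with bounded fourth moments, a polynomially conditioned mixing matrix, and Gaussian noise of unknown covariance and small level $\sigma\ge k^{-O(1)}$. The noisy sources are assumed to be separated from the Gaussian in total variation. In the worst case over this class, we find a threshold at the noise level. If one candidate has operator-norm error at most $c\sigma/\sqrt{\log(1/\sigma)}$, a polynomial-time procedure estimates the Amari error of every polynomially conditioned candidate to any inverse-polynomial accuracy. On the other hand, assume that Learning with Errors (LWE) is subexponentially hard and that $\sigma(\log k)^{C}\le1$. Then no polynomial-time procedure does noticeably better than a coin toss at choosing between a candidate with error at most $\sigma(\log k)^{C}$ and a uniformly random rotation. This holds with any polynomial number of samples and with the source and noise laws known, although $O(k\log(1/\sigma))$ samples suffice statistically. Under polynomial hardness of LWE, the same holds with $k^{\varepsilon}$ in place of $(\log k)^C$.
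\end{abstract}

\section{Introduction}
\label{sec:intro}

In noisy Independent Component Analysis \cite{comon,arora,voss} one observes independent copies of
\begin{align}
\bx=B\bz+\bg. \label{eq:model}
\end{align}
The matrix $B\in\R^{k\times k}$ is invertible, the coordinates of $\bz$ are independent, centered and non-Gaussian, and $\bg\sim N(0,\Sigma)$ is independent of $\bz$. The aim is to learn $B$ without knowing $\Sigma$ or the source laws.

The standard algorithms for this problem each fail on some sources. Kumar, Sarkar, Bickel and Bean \cite{kumar} therefore proposed a Meta algorithm, which runs several methods, evaluates each output with a nonparametric score, and keeps the best. They show that their population score vanishes only at the truth and that its empirical version converges uniformly. These facts leave open whether a good solution scores \emph{noticeably} better than a bad one, for their score or for any other. The approach rests on the premise that comparing solutions is easy, even when producing one is not.

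We locate the accuracy at which this premise fails. For a nonparametric class of models with noise level $\sigma$ (Assumption~\ref{as:model}), evaluation takes polynomial time once some candidate has error slightly below $\sigma$. If the best candidate has error slightly above $\sigma$, then a standard lattice assumption (Assumption~\ref{as:lwe}) implies that no efficient score can always prefer it to a random guess. For example, when $\sigma=k^{-11}$, a solution with Amari error at most $k^{-10}$ cannot be told apart from one with Amari error at least $k/(5\log k)$.

The hard sources come from an appendix of \cite{kumar}. There, following McCullagh \cite{mccullagh}, the density proportional to $e^{-y^2/2}(2-\cos 4y)$ is used to expose a weakness of one contrast function. We show that at higher frequencies the same density defeats every efficient diagnostic, unless LWE is easy.

Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:main} states the two sides of the threshold. Section~\ref{sec:local} describes the algorithm, its local convergence, and the score that it uses. All proofs are in the Appendix.

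\section{Background and overview}
\label{sec:background}

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\be_j$ for the standard basis vectors. The letter $\Pi$ denotes a signed permutation matrix, and $\Tor=\R/\Z$. The density of $N(0,s^2I)$ is $\nd_s$, and $\nd=\nd_1$. The sample size is $N$, while $n$ is reserved for the LWE dimension. We put
\[
S=\E[\bx\bx^T],\qquad \by=B^{-1}\bx,\qquad \Omega=B^{-1}\Sigma B^{-T}.
\]
Thus $y_j$ is the $j$th source together with its noise, and $\Omega$ is the noise covariance in source coordinates. As is customary for continuous versions of LWE, algorithms are described in real arithmetic, with exact sampling from the explicit distributions that they use.

\medskip\noindent
\textbf{Error measures:} A \emph{candidate} is an invertible matrix $\widehat B$. Its error is
\[
\err(\widehat B)=\inf_P\|P\widehat B^{-1}B-I\|\in[0,1],
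\]
where $P$ ranges over products of a permutation matrix and an invertible diagonal matrix. This is an operator-norm version of the minimum distance index \cite{ilmonen}. We also use the Amari error \cite{amari}, scaled as in \cite{kumar}. After normalizing the rows of $\widehat B^{-1}$ and $B^{-1}$, let $W=\widehat B^{-1}B$ and
\[
\Am(\widehat B)=\frac1k\sum_i\frac{\sum_j|W_{ij}|}{\max_j|W_{ij}|}+\frac1k\sum_j\frac{\sum_i|W_{ij}|}{\max_i|W_{ij}|}-2\ \in[0,2k-2].
\]

\noindent
\textbf{The model class:} Fix a constant $K\ge4$ and let $k\ge2$. We scale the columns of $B$ so that $\Var(y_j)=1$.

\begin{assumption}[Noisy ICA at noise level $\sigma$]\label{as:model}
For every $j$:
\begin{enumerate}
\item[(a)] $\E y_j^4\le K$, and $\|B\|,\|B^{-1}\|\le k^K$;
\item[(b)] $\sigma^2/K\le\Omega_{jj}\le K\sigma^2$, and $\|\Omega\|\le1/100$;
\item[(c)] the total variation distance between $y_j$ and $N(0,1)$ is at least $\sqrt\sigma$.
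\end{enumerate}
\end{assumption}

The sources may be discrete, asymmetric and different from one another. The noise may be correlated. No cumulant is assumed to be bounded away from zero.

\medskip\noindent
\textbf{Scores and selection:} ICA solutions have been scored through characteristic functions \cite{eriksson,chen,kumar,starck}, kernels \cite{bach}, and Wasserstein distances to the Gaussian \cite{jha,laplante}. Our lower bound covers every polynomial-time implementation of these criteria. If the sources have noticeable cumulants of bounded order and satisfy suitable moment bounds, then $B$ itself can be found in polynomial time \cite{arora,goyal,voss}, and so evaluation is easy. The question concerns the remaining sources.

\medskip\noindent
\textbf{Earlier lower bounds:} For sources with kurtosis bounded away from zero, Auddy and Yuan \cite{auddy} show that low-degree algorithms need about $k^2$ samples where about $k$ suffice statistically. That gap disappears with polynomially many samples. Superpolynomial lower bounds are known for finding hidden non-Gaussian directions, both for statistical queries \cite{dks} and under lattice assumptions through continuous LWE \cite{bruna,gupte}. Those instances keep a large Gaussian subspace, so they are not identifiable instances of \eqref{eq:model}. They also give the algorithm no approximate solution. The difference matters because hardness of search does not by itself imply hardness of evaluation: a planted solution is often easy to recognize once it is shown.

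\medskip\noindent
\textbf{Learning with Errors:} Let $d=8n^4$. Draw $A\in\Z_q^{d\times n}$ and $\bs\in\Z_q^n$ uniformly, and draw $\beps_0\sim N(0,(n/q^2)I_d)$. The problem $\LWE(n,q)$ of Regev \cite{regev} is to distinguish $(A,\ A\bs/q+\beps_0\bmod1)$ from $(A,\br)$, where $\br$ is uniform on $\Tor^d$. The \emph{advantage} of a test is the absolute difference between its two acceptance probabilities.

\begin{assumption}[Hardness of LWE, against algorithms that may take advice]\label{as:lwe}
We use one of two forms.
\begin{enumerate}
\item[(a)] Polynomial hardness: for polynomially bounded $q$, every polynomial-time test for $\LWE(n,q)$ has advantage eventually smaller than every inverse polynomial in $n$.
\item[(b)] Subexponential hardness: there is $\vartheta\in(0,1)$ such that, for all large $n$ and all $q\le2^{n^\vartheta}$, no test running in time $2^{n^\vartheta}$ has advantage at least $2^{-n^\vartheta}$.
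\end{enumerate}
\end{assumption}

Both forms are supported by quantum reductions from worst-case lattice problems \cite{regev,prs}.

\medskip\noindent
\textbf{Our contributions:}

1) Under Assumption~\ref{as:lwe}, we show that data from an explicit model satisfying Assumption~\ref{as:model} look like pure Gaussian noise, even to an efficient algorithm that is given $B$ up to an error slightly above $\sigma$. This rules out efficient selection and efficient refinement.

2) With no complexity assumption, we give a polynomial-time procedure for all models satisfying Assumption~\ref{as:model} with small $\sigma$. It evaluates an entire list of candidates as soon as one of them has error slightly below $\sigma$.

\section{Main contributions}
\label{sec:main}

\subsection{No efficient score works above the noise level}

Let $\omega=1/\sigma$, and let $\pi_\sigma$ be the law on $\R$ with density proportional to
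\begin{align}
e^{-y^2/2}\,(2-\cos\omega y). \label{eq:source}
\end{align}
The \emph{hard model} is $\bx=B\by$, where $B$ is Haar distributed on the orthogonal group and $\by\sim\pi_\sigma^{\otimes k}$. For small $\sigma$, this is an instance of \eqref{eq:model} with $\Sigma=\sigma^2I$. After rescaling $B$ by a factor $1+o(1)$, it satisfies Assumption~\ref{as:model} with $K=4$, and the distance in part (c) tends to $1/(2\pi)$ as $\sigma\to0$ (Lemma~\ref{lem:member}).

\begin{theorem}\label{thm:hard}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $8n^4\le k\le2^n$ and $0<\sigma\le n^{-14}$. There is an explicit random orthogonal matrix $U$, independent of $B$ and of the sources, such that the candidate $\widehat B=BU$ in the hard model satisfies (a) and (b).
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-n}$, both $\err(\widehat B)$ and $\Am(\widehat B)$ are at most $n^{14}\sigma$.
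\item[(b)] Suppose that a test running in time $\mathsf T$ distinguishes
\[
(\widehat B,\bx^{(1)},\dots,\bx^{(N)})\qquad\text{from}\qquad(\widehat B,\bg^{(1)},\dots,\bg^{(N)})
\]
with advantage at least $\eta$, where the $\bg^{(i)}$ are i.i.d.\ $N(0,I_k)$ and independent of $\widehat B$. If $Z:=kN/\eta\le2^{n/C}$, then for some $q\le Z^C$ there is a test for $\LWE(n,q)$ with running time at most $Z^C(\mathsf T+1)$ and advantage at least $Z^{-C}$.
\end{enumerate}
\end{theorem}

Neither the model nor the law of $\widehat B$ depends on $N$. A single family of instances therefore defeats all polynomial sample sizes. Below, \emph{negligible} means eventually smaller than every inverse polynomial in $k$.

\begin{corollary}\label{cor:select}
Under Assumption~\ref{as:lwe}(a), let $\varrho_k=k^\varepsilon$ for any fixed $\varepsilon\in(0,1]$. Under Assumption~\ref{as:lwe}(b), let $\varrho_k=(\log k)^{29/\vartheta}$. Let $\sigma\le1/\varrho_k$. In the hard model there are random orthogonal candidates $\widehat B$ and $\widehat B'$, the second of them an independent Haar matrix, such that with probability $1-o(1)$
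\[
\max\{\err(\widehat B),\Am(\widehat B)\}\le\varrho_k\sigma,\qquad \err(\widehat B')\ge1-o(1),\qquad \Am(\widehat B')\ge\frac{k}{5\log k}.
\]
Every algorithm that uses $k^{O(1)}$ samples and time has the following limitations.
\begin{enumerate}
\item[(a)] Given the two candidates in random order, it selects $\widehat B$ with probability at most $1/2$ plus a negligible amount.
\item[(b)] Given $\widehat B$, it has negligible probability of returning a unit vector within $\sigma/20$ of some column of $\pm B$.
\end{enumerate}
\end{corollary}

The obstacle is computational, as the next statement shows.

\begin{proposition}\label{prop:stat}
In the setting of Corollary~\ref{cor:select}, a procedure with unbounded running time selects $\widehat B$ with probability $1-o(1)$ from $O(k\log(1/\sigma))$ samples.
\end{proposition}

\begin{remark}[Idea of the proof]
The usual hybrid argument removes non-Gaussian directions one at a time. It fails for a square orthogonal $B$, because the last column is determined by the others up to sign. We instead hide a whole small rotation $Q\propto\mu I+J$, where $J$ belongs to a large family of antisymmetric integer matrices with orthogonal columns. LWE implies that $J$ cannot be recovered. The identity matrix is a public approximation to $Q$, and it supplies the candidate. Finally, a successful test must respond to small phase shifts of the cosines in \eqref{eq:source}. From the Hessian of its acceptance probability we obtain a well-conditioned linear system for $J$.

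Three ingredients are adapted from lattice cryptography. They are the lossy-matrix argument \cite{gkpv,mp,bd}, Gaussian rounding \cite{regev,blprs,gupte}, and the idea of locating a secret by following a test's acceptance probability as the noise changes \cite{prs}.
\end{remark}

\subsection{Efficient evaluation below the noise level}

Define
\begin{align}
T=\frac{\sqrt{3K\log(1/\sigma)}}{\sigma},\qquad r_\sigma=\frac1{2000KT}. \label{eq:T}
\end{align}
The radius $r_\sigma$ is a constant multiple of $\sigma/\sqrt{\log(1/\sigma)}$.

\begin{theorem}\label{thm:easy}
For every $K\ge4$ there are $\sigma_0,C>0$ with the following property. Let Assumption~\ref{as:model} hold with $\sigma\le\sigma_0$, and let $\zeta\in(0,1)$. Let $\widehat B_1,\dots,\widehat B_L$ be candidates chosen independently of the sample, at least one of which satisfies $\err(\widehat B_i)\le r_\sigma$. Given $K$, $\sigma$, $\zeta$ and the list, Algorithm~\ref{alg:main} uses at most $(kL/(\sigma\zeta))^C$ samples and operations. With probability at least $1-\zeta$, it returns $\widetilde B$ such that
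\[
\min_\Pi\|\widetilde B-B\Pi\|\le\zeta.
\]
On the same event, substituting $\widetilde B$ for $B$ estimates $\Am(\widehat B_i)$ to within $\zeta$ for every candidate with $\|\widehat B_i\|,\|\widehat B_i^{-1}\|\le k^K$.
\end{theorem}

Candidates computed from data are covered by sample splitting.

\begin{remark}[The threshold]
Suppose that Assumption~\ref{as:lwe}(b) holds and that $k^{-O(1)}\le\sigma\le1/\varrho_k$. By Corollary~\ref{cor:select} and Theorem~\ref{thm:easy}, the largest error of the best candidate that guarantees efficient evaluation over the class is $\sigma$, up to a factor polylogarithmic in $k$. This is a worst-case statement. Smaller noise leaves finer oscillations of the source densities visible, and a candidate must be more accurate before it can detect them.
\end{remark}

\section{Local convergence and a comparative score}
\label{sec:local}

Throughout this section, Assumption~\ref{as:model} holds and $\sigma\le\sigma_0(K)$. The letter $\Lambda$ denotes a quantity bounded by $(k/\sigma)^{C(K)}$, and it may change from one occurrence to the next.

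Let $\phi(\bu)=\E e^{i\bu^T\bx}$ and
\[
D(\bu)=\nabla\phi(\bu)+\phi(\bu)S\bu.
\]
This is the Stein--Tikhomirov operator \cite{tikhomirov} applied to $\phi$, and it vanishes identically for Gaussian data. Where $\phi\ne0$, the vector $2\re(D/\phi)$ is the gradient of the characteristic-function contrast of \cite{kumar}.

\subsection{Local convergence}

Given a candidate $\widehat B$, let $\bff_1,\dots,\bff_k$ be the rows of $F=\widehat B^{-1}$, rescaled so that $\bff_j^TS\bff_j=1$. For $t\in[0,2T]$ put
\begin{align}
\Psi_j(t)=|\bff_j^TD(t\bff_j)|-\frac{t^2}{8T}|\phi(t\bff_j)|,\qquad
\widetilde\bb_j(t)=\re\frac{D(t\bff_j)}{\bff_j^TD(t\bff_j)}. \label{eq:step}
\end{align}
The update $\widetilde\bb_j$ is a gradient iteration of the kind used in \cite{voss,kumar}. The function $\Psi_j$ chooses a separate frequency for each source, and this choice yields a radius of convergence that does not depend on $k$.

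\begin{theorem}\label{thm:local}
Suppose that $\varepsilon=\err(\widehat B)\le r_\sigma$. Then $\max_{[0,2T]}\Psi_j\ge1/\Lambda$ for every $j$. If $t_1,\dots,t_k\in[0,2T]$ satisfy $\Psi_j(t_j)>0$, then the matrix $\widetilde B$ with columns $\widetilde\bb_j(t_j)$ satisfies
\[
\err(\widetilde B)\le250KT\varepsilon^2\le\varepsilon/8.
\]
\end{theorem}

\subsection{A comparative score}

Bad candidates may converge to spurious fixed points, so the refined candidates still have to be compared. Let $F$ have rows $\bff_i$, and let $F^{-1}$ have columns $\bb_i$. For a set $\mathcal U\subset\R^k$ that contains $0$, define
\begin{align}
\Delta(F|\mathcal U)=\sup_{\bu\in\mathcal U}\max_i\Big\{|\bff_i^TD(\bu)|-e^{K\sigma^2(\bb_i^T\bu)^2/2}\,\big|\bff_i^TD\big((\bb_i^T\bu)\bff_i\big)\big|\Big\}\ \ge0. \label{eq:score}
\end{align}
The score asks whether the marginals proposed by $F$ account for the non-Gaussianity seen at $\bu$. Like the score of \cite{kumar}, it uses $S$ to cancel the unknown noise covariance. As in a Scheff\'e tournament \cite{dl}, the competing candidates supply the test points. Write $\mathcal U(F)=\{t\bff_i:\ |t|\le2T,\ i\le k\}$.

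\begin{theorem}\label{thm:score}
(a) For every $\Pi$ and every $\mathcal U$ containing $0$, we have $\Delta(\Pi B^{-1}|\mathcal U)=0$.

(b) Let $0\le\varepsilon\le1$. Suppose that $\|FSF^T-I\|\le1/40$, that the diagonal entries of $FSF^T$ are within $\varepsilon$ of $1$, and that $\Delta(F\,|\,\mathcal U(F)\cup\mathcal U(B^{-1}))\le\varepsilon$. Then $\min_\Pi\|FB-\Pi\|\le\Lambda\sqrt\varepsilon$.
\end{theorem}

\begin{algorithm}[h]
\caption{Refine and compare. The quantities $S,\phi,D$ are estimated to accuracy $\xi$, and $t$ ranges over a grid of mesh $\xi$. Here $\xi=\zeta^2(\sigma/k)^{C'}$ for a large constant $C'=C'(K)$.}\label{alg:main}
\begin{algorithmic}
\FOR{each candidate $\widehat B$ in the list}
\FOR{$\lceil\log_2(1/\xi)\rceil$ rounds}
\STATE For each $j$, let $t_j$ maximize $\Psi_j$. Replace $\widehat B$ by the matrix with columns $\widetilde\bb_j(t_j)$.
\STATE Discard the candidate if a division or an inversion is undefined.
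\ENDFOR
\STATE Let $F$ be $\widehat B^{-1}$ with rows rescaled so that $\bff_j^TS\bff_j=1$. Keep $F$ if $\|FSF^T-I\|\le1/50$.
\ENDFOR
\STATE Let $\mathcal U$ be the union of the sets $\mathcal U(F)$ over all kept $F$.
\RETURN $F^{-1}$ for the kept $F$ with the smallest $\Delta(F|\mathcal U)$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

Under the hardness of LWE, no efficient diagnostic can rank noisy ICA solutions for all sources that are far from Gaussian in total variation. For the class in Assumption~\ref{as:model}, the noise level marks the accuracy at which efficient ranking becomes possible. The two bounds match up to polylogarithmic factors under subexponential hardness, and up to a factor $k^\varepsilon$ under polynomial hardness. The exact logarithmic factor remains open. We have not optimized the exponents in Theorem~\ref{thm:easy}, which depend on $K$, and we make no claim about the practical performance of Algorithm~\ref{alg:main}.

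\begin{thebibliography}{99}\small
\bibitem{amari} S. Amari, A. Cichocki and H. H. Yang. A new learning algorithm for blind signal separation. \emph{NIPS}, 1995.
\bibitem{arora} S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349, 2012.
\bibitem{auddy} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem{bach} F. Bach and M. Jordan. Kernel independent component analysis. \emph{JMLR} 3, 2002.
\bibitem{bd} Z. Brakerski and N. D\"ottling. Hardness of LWE on general entropic distributions. \emph{EUROCRYPT}, 2020.
\bibitem{blprs} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.
\bibitem{bruna} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
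\bibitem{chen} A. Chen and P. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Processing} 53, 2005.
\bibitem{comon} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36, 1994.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{eriksson} J. Eriksson and V. Koivunen. Characteristic-function-based independent component analysis. \emph{Signal Processing} 83, 2003.
\bibitem{gkpv} S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.
\bibitem{goyal} N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
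\bibitem{gupte} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem{ilmonen} P. Ilmonen, K. Nordhausen, H. Oja and E. Ollila. A new performance index for ICA: properties, computation and asymptotic analysis. \emph{LVA/ICA}, 2010.
\bibitem{jha} A. Jha, M. Besserve and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.
\bibitem{kumar} S. Kumar, P. Sarkar, P. Bickel and D. Bean. Nonparametric evaluation of noisy ICA solutions. arXiv:2401.08468, 2024.
\bibitem{laplante} F. Laplante, C. Ambroise and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.
\bibitem{mccullagh} P. McCullagh. Does the moment-generating function characterize a distribution? \emph{The American Statistician} 48, 1994.
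\bibitem{mp} D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. \emph{CRYPTO}, 2013.
\bibitem{prs} C. Peikert, O. Regev and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. \emph{STOC}, 2017.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem{starck} V. Starck. Estimation of independent component analysis systems. arXiv:2511.04273, 2025.
\bibitem{tikhomirov} A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 1980.
\bibitem{voss} J. Voss, M. Belkin and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. \emph{NIPS}, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
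\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}\setcounter{theorem}{0}\setcounter{equation}{0}

\begin{itemize}
\item Section~\ref{app:hard} proves Theorem~\ref{thm:hard}.
\item Section~\ref{app:cor} checks that the hard model satisfies Assumption~\ref{as:model}, and proves Corollary~\ref{cor:select} and Proposition~\ref{prop:stat}.
\item Section~\ref{app:easy} proves Theorems~\ref{thm:local}, \ref{thm:score} and \ref{thm:easy}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Throughout this section, $n$ is sufficiently large, $\omega=1/\sigma\ge n^{14}$, and
\[
d=8n^4,\qquad \ell=n^6+1,\qquad \mu=\Big\lfloor\frac{\omega}{4\pi\sqrt n}\Big\rfloor,\qquad \theta=n^9\sigma.
\]
In particular, $\mu\ge\omega/(13\sqrt n)\ge10\ell\sqrt n$.

\subsection{A large family of small rotations}

\begin{lemma}\label{lem:family}
There is a set $\mathcal J\subset\Z^{d\times d}$ of size $2^{n^6}$, which can be sampled uniformly in polynomial time, such that every $J\in\mathcal J$ satisfies $J^T=-J$ and $J^TJ=\ell^2I$.
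\end{lemma}

\begin{proof}
Let $m=n^2$. Take any $V\in\{0,1\}^{m^2\times m}$ and write $(c_{ij})=V^TV$. Then
\[
m^3I-V^TV=\sum_{i<j}c_{ij}(\be_i-\be_j)(\be_i-\be_j)^T+\sum_i\Big(m^3-\sum_jc_{ij}\Big)\be_i\be_i^T.
\]
All $m(m+1)/2$ coefficients are integers in $[0,m^3]$. By Lagrange's theorem each is a sum of four squares, which exhaustive search finds in polynomial time. Hence $m^3I-V^TV=Y^TY$ for an integer matrix $Y$ with $2m(m+1)$ rows.

Stack $I_m$, $V$, $Y$ and enough zero rows to form $X\in\Z^{4m^2\times m}$. Then $X^TX=\ell I$. The matrix $X_*=\ell I-2XX^T$ is therefore symmetric and satisfies $X_*^2=\ell^2I$. Set
\[
J=\begin{pmatrix}0&X_*\\-X_*&0\end{pmatrix}.
\]
Since $-2V$ is a submatrix of $X_*$, distinct choices of $V$ give distinct matrices $J$.
\end{proof}

For $J\in\mathcal J$, the integer matrix $G=\mu I+J$ satisfies $G^TG=(\mu^2+\ell^2)I$. Thus $Q=G/\sqrt{\mu^2+\ell^2}$ is orthogonal, with eigenvalues $e^{\pm i\arctan(\ell/\mu)}$. It follows that
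\begin{align}
\|Q-I\|_F\le\sqrt d\,\ell/\mu=O(n^{8.5}\sigma),\qquad\text{and so}\qquad\|Q-I\|_F\le\theta. \label{eq:close}
\end{align}

A \emph{$J$-sample} is a pair $(\br,\ J\br-\beps\bmod1)$, where $\br$ is uniform on $\Tor^d$ and $\beps\sim N(0,I/100)$ is independent of $\br$.

\begin{lemma}\label{lem:lossy}
Suppose that, for every $J\in\mathcal J$, an algorithm recovers $J$ from $M$ independent $J$-samples with probability at least $3/4$. Let $q=\lceil40\ell\sqrt{ndM}\rceil$, and suppose that $q\le2^{n/9}$. Then one call to the algorithm, together with $(nM)^{O(1)}$ further operations, gives a test for $\LWE(n,q)$ with advantage at least $1/(2M)$.
\end{lemma}

\begin{proof}
Given $\br_1,\dots,\br_M\in\Tor^d$, draw $J\in\mathcal J$ uniformly. Run the algorithm on the pairs $(\br_i,J\br_i-\beps_i\bmod 1)$, and accept if it returns $J$. If the $\br_i$ are independent and uniform, we accept with probability at least $3/4$.

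Now let $\br_i=A\bs_i/q+\beps_{0,i}\bmod 1$ be LWE vectors with a common matrix $A$ and independent $(\bs_i,\beps_{0,i})$. The second component of the $i$th pair is then
\[
(JA)\bs_i/q+J\beps_{0,i}-\beps_i\bmod1.
\]
Delete all the terms $J\beps_{0,i}$. By the formula for the Kullback--Leibler divergence between Gaussians and by Pinsker's inequality, the acceptance probability changes by at most
\[
\Big(25\sum_i\E\|J\beps_{0,i}\|^2\Big)^{1/2}=\frac{5\ell\sqrt{ndM}}q\le\frac18.
\]
After the deletion, the input depends on $J$ only through $JA\bmod q$. With all other randomness fixed, the output takes at most $q^{dn}$ values as $J$ varies. It therefore equals $J$ with probability at most $q^{dn}2^{-n^6}\le2^{-n^6/9}\le1/8$.

So we accept LWE vectors with probability at most $1/4$. To obtain a test for a single LWE vector, place that vector at a uniformly random position. Fill the earlier positions with fresh LWE vectors for the same $A$, and the later positions with uniform vectors. The differences telescope, and the advantage is at least $1/(2M)$.
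\end{proof}

\subsection{Simulating ICA data with shifted phases}

For $a\in[0,1/2]$ and a vector $\bdel$ of the same dimension as $\by$, let
\[
P_{a,\bdel}(\by)=\nd(\by)\prod_j\big(1-a\cos(\omega y_j-2\pi\delta_j)\big).
\]
The $j$th one-dimensional factor has integral $1-ae^{-\omega^2/2}\cos2\pi\delta_j$. In dimension at most $2d$, the total mass is therefore $1\pm e^{-2n}$. The normalization of $P_{1/2,0}$ is a product of copies of $\pi_\sigma$.

\begin{lemma}\label{lem:sampler}
There is a polynomial-time procedure that does not know $J$ and has the following property. Given $a\in[0,1/2]$, vectors $\bu,\bv\in\R^d$ and one $J$-sample, it outputs $Q^T\by$, where the density of $\by$ is within a factor $1\pm3e^{-2n}$ of $P_{a,\bu+J\bv}$.
\end{lemma}

\begin{proof}
Put
\[
v_0=\frac1{100}+\frac{n\ell^2}{\mu^2}\le\frac1{50},\qquad a'=ae^{2\pi^2v_0}\le1,\qquad w=\frac{\omega}{2\pi\sqrt{\mu^2+\ell^2}}\ge\sqrt n.
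\]
Let $(\br_0,\br_0')$ be the $J$-sample. The procedure has three steps.
\begin{enumerate}
\item Draw $\beps'$ with i.i.d.\ coordinates of density $1-a'\cos2\pi t$ on $\Tor$. Modulo $1$, set $\br=\br_0+\bv$ and $\bb=\mu\br+\br_0'-\bu-\beps'$.
\item Draw $\bnu\in-\bb+\Z^d$ with probability proportional to $\nd_{\sqrt n}(\bnu)$. Set $\widetilde\br=\br+\bnu/\mu\bmod1$.
\item Draw $\bm X\in\widetilde\br+\Z^d$ with probability proportional to $\nd_w(\bm X)$. Output $\bm X/w$.
\end{enumerate}
By Poisson summation, $\sum_{\bm m\in\Z^d}\nd_s(\bm t+\bm m)=1\pm e^{-2n}$ for all $\bm t$ and all $s\ge\sqrt n$. We may therefore omit the normalizing sums in steps 2 and 3, at the cost of the factor in the statement.

Let $\bdel=\bu+J\bv$. After step 1 we have $\bb=G\br-(\beps+\beps'+\bdel)$, where $\br$ is uniform and independent of $(\beps,\beps')$. Let $\rho$ be the density of $\beps+\beps'+\bdel$ on $\Tor^d$. Then $(\br,\bnu)$ has density $\rho(G\br+\bnu)\nd_{\sqrt n}(\bnu)$ on $\Tor^d\times\R^d$. Since $G\br+\bnu=G\widetilde\br-J\bnu/\mu$ modulo $1$, the density of $\widetilde\br$ is
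\[
\int\rho(G\widetilde\br-J\bnu/\mu)\,\nd_{\sqrt n}(\bnu)\,d\bnu=\prod_j\Big(1-a\cos\big(2\pi(G\widetilde\br)_j-2\pi\delta_j\big)\Big).
\]
The equality uses two facts. Under $\nd_{\sqrt n}$, the vector $J\bnu/\mu$ is $N(0,(n\ell^2/\mu^2)I)$. Also, convolution with $N(0,v_0)$ multiplies $\cos2\pi t$ by $e^{-2\pi^2v_0}$.

The right side is $\Z^d$-periodic, and step 3 multiplies it by $\nd_w$. Since $2\pi wG=\omega Q$, the output has density $\bx\mapsto P_{a,\bdel}(Q\bx)$.
\end{proof}

\subsection{From a test to the secret}

Fix a dimension $p\in[d,2d]$. Let $R$ be a $p\times p$ Haar orthogonal matrix, and let $E$ have i.i.d.\ $N(0,1)$ entries. Let $\by^{(i)}\sim\pi_\sigma^{\otimes p}$ and $\bg^{(i)}\sim N(0,I_p)$. All these objects are independent. Consider the two distributions
\begin{align}
\big(R(I+\theta E),R\by^{(1)},\dots,R\by^{(N)}\big)\qquad\text{and}\qquad\big(R(I+\theta E),\bg^{(1)},\dots,\bg^{(N)}\big). \label{eq:block}
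\end{align}
In the next lemma and its proof, all constants implicit in $O(1)$ are absolute.

\begin{lemma}\label{lem:hessian}
There is an absolute constant $C_1$ with the following property. Suppose that $n\le Z\le2^{n/C_1}$, and that a test distinguishes the distributions in \eqref{eq:block} with advantage at least $N/Z$. Then every $J\in\mathcal J$ can be recovered with probability at least $3/4$, using $Z^{O(1)}$ $J$-samples, calls to the test, and further operations.
\end{lemma}

\begin{proof}
Note that $N\le Z$. Both distributions in \eqref{eq:block} are unchanged if the first entry is multiplied on the right by a signed permutation. We may therefore assume that the test begins by applying a uniformly random one.

For $i\le N$, $Y\in\R^{p\times p}$ and $\by\in\R^p$, let $A_{i,Y}(\by)$ be the probability that the test accepts
\[
(RY,\ R\by^{(1)},\dots,R\by^{(i-1)},\ R\by,\ \bg^{(i+1)},\dots,\bg^{(N)}).
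\]
For $\Theta=(i,s,Y)$ with $s\in[0,n]$, define
\[
\Phi_\Theta(\bdel)=\int A_{i,Y}(\by)\,P_{e^{-s}/2,\,\bdel}(\by)\,d\by,\qquad H_\Theta=\nabla^2\Phi_\Theta(0).
\]
Since $0\le A_{i,Y}\le1$, differentiation under the integral shows that
\begin{align}
\text{every partial derivative of $\Phi_\Theta$ of order $r$ is bounded by $2(2\pi)^r$.} \label{eq:deriv}
\end{align}
Let $\overline Q=Q\oplus I_{p-d}$. We use two laws for $\Theta$. In both, $i$ and $s$ are uniform, and $i,s,Y$ are independent. Under $\E_0$ we take $Y=I+\theta E$. Under $\E_1$ we take $Y=\overline Q(I+\theta E)$.

\medskip\noindent
\textbf{Step 1: $\E_0H_\Theta$ is a noticeable multiple of the identity.}
Replacing $R$ by $R\Pi^T$, and using the symmetry of the test and of $\pi_\sigma$, gives $A_{i,\Pi Y\Pi^T}(\Pi\by)=A_{i,Y}(\by)$. Also $P_{a,\Pi\bdel}(\Pi\by)=P_{a,\bdel}(\by)$, and the law of $I+\theta E$ is invariant under conjugation by $\Pi$. Hence $\E_0H_\Theta$ commutes with every signed permutation. It therefore equals $\kappa I$ for some $\kappa$.

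On each factor of $P_{e^{-s}/2,\bdel}$, the operators $\partial_{\delta_j}^2$ and $4\pi^2\partial_s$ agree. Thus $\Tr H_\Theta=4\pi^2\partial_s\Phi_\Theta(0)$, and
\[
p\kappa=\frac{4\pi^2}{nN}\sum_{i=1}^N\E_0\big[\Phi_{(i,n,Y)}(0)-\Phi_{(i,0,Y)}(0)\big].
\]
Let $\alpha_i$ be the acceptance probability in \eqref{eq:block} when the first $i$ observations have the form $R\by^{(j)}$ and the others are Gaussian. Then $\E_0\Phi_{(i,0,Y)}(0)$ is within $e^{-2n}$ of $\alpha_i$. Also $\|P_{e^{-n}/2,0}-\nd\|_{L^1}\le pe^{-n}$, so $\E_0\Phi_{(i,n,Y)}(0)$ is within $pe^{-n}$ of $\alpha_{i-1}$. The sum telescopes, and $|\alpha_N-\alpha_0|\ge N/Z$. For large $C_1$ we obtain
\[
|\kappa|\ge\frac{4\pi^2}{pn}\Big(\frac1Z-2pe^{-n}\Big)\ge\frac1{pnZ}.
\]

\noindent
\textbf{Step 2: Changing the law of $\Theta$.}
The reduction can simulate only the second law. Its distance from the first may greatly exceed $|\kappa|$, so we pass to second moments. Let $\overline H_\Theta$ be the upper left $d\times d$ block of $H_\Theta$, and let $\Gamma=\E_1\overline H_\Theta^2$.

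The two laws of $Y$ are Gaussian, with independent entries of variance $\theta^2$ and with means $I$ and $\overline Q$. By \eqref{eq:close}, the density $\mathcal L$ of the first with respect to the second satisfies
\[
\E_1\mathcal L^2=\exp(\|Q-I\|_F^2/\theta^2)\le e.
\]
For a unit vector $\bv\in\R^d$, the Cauchy--Schwarz inequality gives
\[
\kappa^2=\big(\E_1[\mathcal L\,\bv^T\overline H_\Theta\bv]\big)^2\le e\,\E_1\|\overline H_\Theta\bv\|^2=e\,\bv^T\Gamma\bv.
\]
Hence $\Gamma$ is invertible, and $\|\Gamma^{-1}\|\le e(pnZ)^2$.

\medskip\noindent
\textbf{Step 3: Estimating $\overline H_\Theta$ and $\overline H_\Theta J$.}
Draw $(i,s,E)$ and keep it fixed. This determines $\Theta=(i,s,\overline Q(I+\theta E))$, although $\overline Q$ is unknown to us. Given $\bu,\bv\in\R^d$, one \emph{run} proceeds as follows.

Use Lemma~\ref{lem:sampler} to produce $i-1$ vectors with parameters $(1/2,0,0)$ and one vector with parameters $(e^{-s}/2,\bu,\bv)$. Extend each to $\R^p$ by independent coordinates with density proportional to $\nd(y)(1-a\cos\omega y)$, using the same $a$ as for that vector. Multiply all these vectors by one fresh Haar matrix $O$. Give the test the matrix $O(I+\theta E)$, these $i$ vectors, and $N-i$ standard Gaussian vectors.

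The matrix $R=O\overline Q^T$ is Haar distributed, and $O(I+\theta E)=RY$. A run therefore accepts with probability
\[
\Phi_\Theta(\bu+J\bv)\pm Ne^{-n},
\]
where vectors in $\R^d$ are padded with zeros. By \eqref{eq:deriv} and Taylor's theorem, for $\bw\in\{\be_l,J\be_l\}$ and $j,l\le d$,
\[
\left|\frac{\Phi_\Theta(t\be_j+t\bw)-\Phi_\Theta(t\be_j)-\Phi_\Theta(t\bw)+\Phi_\Theta(0)}{t^2}-\be_j^T\overline H_\Theta\bw\right|\le t\,n^{O(1)}.
\]
All four arguments have the form $\bu+J\bv$ with known $\bu$ and $\bv$. Fix a constant $c$. Take $t=Z^{-c'}$ for a sufficiently large constant $c'$, and estimate each of the four values to within $t^3$ by averaging $Z^{O(c')}$ runs. The bias $Ne^{-n}$ is below $t^3/2$ once $C_1$ is large in terms of $c'$. By Hoeffding's inequality, we obtain all entries of $\overline H_\Theta$ and $\overline H_\Theta J$ to within $Z^{-c}$, except with probability $e^{-Z}$.

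\medskip\noindent
\textbf{Step 4: Solving for $J$.}
By \eqref{eq:deriv}, $\|\overline H_\Theta\|\le80d$. Average the estimates of $\overline H_\Theta\cdot\overline H_\Theta$ and $\overline H_\Theta\cdot(\overline H_\Theta J)$ over $Z^{2c+1}$ independent draws of $\Theta$. By Hoeffding's inequality, with probability at least $3/4$ this gives $\Gamma$ and $\Gamma J$ to within $n^{O(1)}Z^{-c}$ in operator norm. Step 2 then shows that, for a sufficiently large absolute constant $c$, we obtain $J=\Gamma^{-1}(\Gamma J)$ to within $1/3$. Rounding the entries recovers $J$. The constants are chosen in the order $c,c',C_1$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Split the $k$ coordinates into blocks with sizes in $[d,2d]$. For each block $b$, draw an independent standard Gaussian matrix $E_b$. Let
\[
U=\bigoplus_b\polar(I+\theta E_b),\qquad\text{where }\polar(Y)=Y(Y^TY)^{-1/2}.
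\]

(a) A $p\times p$ standard Gaussian matrix has norm greater than $3\sqrt p$ with probability at most $e^{-p/2}$. So, except with probability $ke^{-d/2}\le e^{-n}$, every block satisfies $\|\theta E_b\|\le12n^{11}\sigma$. The polar factor is a nearest orthogonal matrix in operator norm, and hence
\begin{align}
\|U-I\|\le24n^{11}\sigma. \label{eq:U}
\end{align}
Since $\widehat B^{-1}B=U^T$, this bounds $\err(\widehat B)$. Each row and each column of $U$ has at most $2d$ nonzero entries. Its off-diagonal $\ell_1$ norm is therefore at most $96n^{13}\sigma$, while its diagonal entry is at least $1/2$. Thus $\Am(\widehat B)\le384n^{13}\sigma\le n^{14}\sigma$.

(b) Write $B=O\bigoplus_bR_b$, where $O$ and the $R_b$ are independent Haar matrices. Then
\[
\widehat B=O\bigoplus_b\polar\big(R_b(I+\theta E_b)\big),\qquad \bx^{(i)}=O\big(R_b\by_b^{(i)}\big)_b.
\]
Replace the vectors $R_b\by_b^{(i)}$ by independent standard Gaussian vectors, one block at a time. After the last replacement, the data are standard Gaussian and independent of $\widehat B$. There are at most $k$ blocks, so some replacement changes the acceptance probability by at least $\eta/k=N/Z$.

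We can generate $O$ and all the other blocks ourselves. This gives a test for \eqref{eq:block} with advantage at least $N/Z$. By Lemma~\ref{lem:hessian}, we recover $J$ from $M=Z^{O(1)}$ $J$-samples. The modulus in Lemma~\ref{lem:lossy} is then $q=Z^{O(1)}$, which is at most $2^{n/9}$ when $C$ is large. That lemma completes the proof.
\end{proof}

\section{Consequences for the hard model}
\label{app:cor}

The characteristic function of $\pi_\sigma$ is
\begin{align}
\psi(t)=\frac{e^{-t^2/2}\big(1-\frac12e^{-\omega^2/2}\cosh\omega t\big)}{1-\frac12e^{-\omega^2/2}}
=\frac{e^{-t^2/2}-\frac14e^{-(t-\omega)^2/2}-\frac14e^{-(t+\omega)^2/2}}{1-\frac12e^{-\omega^2/2}}. \label{eq:psi}
\end{align}

\begin{lemma}\label{lem:member}
For all sufficiently small $\sigma$, the hard model has the following properties.
\begin{enumerate}
\item[(a)] It has the form \eqref{eq:model} with $\Sigma=\sigma^2I$. After rescaling, it satisfies Assumption~\ref{as:model} with $K=4$.
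\item[(b)] For a unit vector $\bu$, let $m(\bu)=\E[\cos(\omega\bu^T\bx)\mid B]$. If $\bu$ is within $\sigma/20$ of a column of $\pm B$, then $m(\bu)\le-1/6$. If $m(\bu)\le-1/8$, then $\bu$ is within $2\sqrt\sigma$ of a column of $\pm B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v=1-\sigma^2$ and $a'=\frac12e^{1/(2v)}$, so that $a'\le1$ for $\sigma\le1/2$. Let $z/\sqrt v$ have density proportional to $\nd(y)(1-a'\cos(\omega y/\sqrt v))$. The characteristic function of $z$ is then $\psi(t)e^{\sigma^2t^2/2}$. So $\pi_\sigma$ is the law of $z$ plus independent $N(0,\sigma^2)$ noise.

By \eqref{eq:psi}, the second and fourth moments of $\pi_\sigma$ tend to $1$ and $3$ as $\sigma\to0$. Its total variation distance from the Gaussian with the same variance is $\frac14\int\nd(y)|\cos\omega y|\,dy+o(1)$, which tends to $1/(2\pi)$. These facts give Assumption~\ref{as:model}.

(b) We have $m(\bu)=\prod_j\psi(\omega(B^T\bu)_j)$. At a column of $\pm B$, this equals $\psi(\omega)=-1/4+o(1)$. The function $m$ is $(1+o(1))\omega$-Lipschitz, which proves the first claim.

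If $m(\bu)\le-1/8$, then some factor is at most $-1/8$, because $|\psi|\le1$. By \eqref{eq:psi}, $-\psi(t)\le(\frac12+o(1))e^{-(|t|-\omega)^2/2}$. The argument $t$ of that factor therefore satisfies $|t|\ge\omega-2$. Hence $|(B^T\bu)_j|\ge1-2\sigma$ for some $j$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Under Assumption~\ref{as:lwe}(a), take $n=\lfloor k^{\varepsilon/14}\rfloor$. Under Assumption~\ref{as:lwe}(b), take $n=\lceil(\log k)^{2/\vartheta}\rceil$. For large $k$, we have $8n^4\le k\le2^n$ and $n^{14}\le\varrho_k$ in both cases. Let $\widehat B$ be given by Theorem~\ref{thm:hard}.

If $Z=k^{O(1)}$, then $Z\le2^{n/C}$ for large $k$. Moreover, every polynomial in $k$ is polynomially bounded in $n$ in the first case, and is eventually below $2^{n^\vartheta}$ in the second. So every $k^{O(1)}$-time test in Theorem~\ref{thm:hard}(b) has negligible advantage.

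The matrix $W=\widehat B'^{\,T}B$ is Haar distributed. With probability $1-o(1)$, all its entries are at most $\beta=3\sqrt{(\log k)/k}$ in absolute value. Its rows and columns then have $\ell_1$ norm at least $1/\beta$, so $\Am(\widehat B')\ge2\beta^{-2}-2\ge k/(5\log k)$. Every multiple of a row is at distance at least $\sqrt{1-\beta^2}$ from every $\be_j$, so $\err(\widehat B')\ge1-o(1)$.

(a) Given a selection rule, define a test as follows. Draw $\widehat B'$, shuffle the two candidates, and accept if the rule selects $\widehat B$. For Gaussian data, the two candidates are independent Haar matrices that are independent of the data, so the test accepts with probability $1/2$. For the hard model, its acceptance probability differs from this by a negligible amount.

(b) Given the returned vector $\bu$, average $\cos(\omega\bu^T\bx)$ over $k$ fresh observations, and accept if the average is below $-1/12$. For Gaussian data the mean is positive, so the acceptance probability is exponentially small. In the hard model, by Lemma~\ref{lem:member}(b), the test accepts with probability $1-o(1)$ whenever $\bu$ is within $\sigma/20$ of a column of $\pm B$. That event therefore has negligible probability.
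\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Take a $(\sigma/20)$-net of the unit sphere with at most $(60/\sigma)^k$ points. By Hoeffding's inequality, $O(k\log(1/\sigma))$ samples estimate $m$ to within $0.01$ on the whole net, with probability $1-o(1)$. Keep the points whose estimate is at most $-0.145$. By Lemma~\ref{lem:member}(b), every column of $B$ is within $\sigma/20$ of a kept point, and every kept point is within $2\sqrt\sigma$ of a column of $\pm B$.

By \eqref{eq:U}, the first column of $\widehat B$ is at distance $o(1)$ from the kept set. The first column of $\widehat B'$ is at distance at least $\sqrt2-o(1)$ from it. Select the closer one.
\end{proof}

\section{Proofs for the algorithm}
\label{app:easy}

\subsection{Preliminaries}

Let $\chi_j$ be the characteristic function of $z_j$, and put
\[
h_j(t)=\chi_j'(t)+\Var(z_j)\,t\,\chi_j(t).
\]
The functions $|\chi_j|$ and $|h_j|$ are even. Since $\Var(z_j)\le1$ and $\E z_j^4\le K$, Taylor's theorem gives
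\begin{align}
|h_j(t)|\le2Kt^2,\qquad|\chi_j(t)|\ge1-t^2/2. \label{eq:taylor}
\end{align}
For $\bs=B^T\bu$, we have $\phi(\bu)=e^{-\bs^T\Omega\bs/2}\prod_l\chi_l(s_l)$. Differentiating, and using $S=B(\diag(\Var z_j)+\Omega)B^T$, gives
\begin{align}
\big(B^{-1}D(\bu)\big)_j=h_j(s_j)\,e^{-\bs^T\Omega\bs/2}\prod_{l\ne j}\chi_l(s_l). \label{eq:D}
\end{align}
The covariance of $\by$ is $S_y=I+\Omega-\diag(\Omega)$. Both $\Omega$ and $\diag(\Omega)$ lie between $0$ and $I/100$, so $\|S_y-I\|\le1/100$.

\begin{lemma}\label{lem:freq}
For every $j$ there is $\tau_j\in(0,T]$ such that
\[
|h_j(\tau_j)|\ge\frac{\tau_j^2}{2T}|\chi_j(\tau_j)|+T^{-5}.
\]
\end{lemma}

\begin{proof}
Suppose not. The characteristic function $\phi_j(t)=\chi_j(t)e^{-\Omega_{jj}t^2/2}$ of $y_j$ satisfies $\phi_j'+t\phi_j=h_je^{-\Omega_{jj}t^2/2}$. Hence
\[
|\phi_j'(t)+t\phi_j(t)|\le\frac{t^2}{2T}|\phi_j(t)|+T^{-5}\qquad(0\le t\le T).
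\]
It follows that $|\phi_j|'\le-\frac t2|\phi_j|+T^{-5}$ almost everywhere on $[0,T]$, so $|\phi_j(t)|\le e^{-t^2/4}+tT^{-5}$. Substituting this bound gives
\[
|\phi_j'(t)+t\phi_j(t)|\le\frac{t^2e^{-t^2/4}}{2T}+T^{-3}.
\]
Therefore, on $[0,T]$,
\[
|\phi_j(t)-e^{-t^2/2}|\le\int_0^te^{-(t^2-s^2)/2}|\phi_j'(s)+s\phi_j(s)|\,ds\le\frac{t^3e^{-t^2/4}}{6T}+T^{-2}.
\]
For $|t|>T$, both $|\phi_j(t)|$ and $e^{-t^2/2}$ are at most $e^{-\sigma^2t^2/(2K)}$. By \eqref{eq:T}, the $L^2(\R)$ distance between the two characteristic functions is thus $O_K(\sigma)$. By Plancherel's theorem, the same bound holds for the two densities.

Apply the Cauchy--Schwarz inequality on $[-\sigma^{-2/5},\sigma^{-2/5}]$ and Chebyshev's inequality outside it. The total variation distance between $y_j$ and $N(0,1)$ is then $O_K(\sigma^{4/5})$. For small $\sigma$, this contradicts Assumption~\ref{as:model}(c).
\end{proof}

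\subsection{Local convergence}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $\varepsilon<1$, the infimum that defines $\err$ is attained. After relabeling the rows of $F$, we can write $B^T\bff_j=\gamma_j\bw_j$, where
\[
w_{jj}=1,\qquad\sum_{l\ne j}w_{jl}^2\le4\varepsilon^2,\qquad\sum_{l\ne j}w_{lj}^2\le4\varepsilon^2.
\]
The normalization $\gamma_j^2\bw_j^TS_y\bw_j=1$ gives $0.9\le|\gamma_j|\le1.1$.

Fix $j$ and $t\in[0,2T]$. Put $\bu=t\bff_j$ and $\tau=\gamma_jt$, so that $\bs=B^T\bu=\tau\bw_j$. Then $\sum_{l\ne j}s_l^2\le20T^2\varepsilon^2\le1/2$. By \eqref{eq:taylor}, $\prod_{l\ne j}|\chi_l(s_l)|\ge3/4$. Also
\[
\tfrac12\bs^T\Omega\bs\le\Omega_{jj}\tau^2+\|\Omega\|\sum_{l\ne j}s_l^2\le15K^2\log(1/\sigma)+1.
\]
So $\mathcal E=e^{-\bs^T\Omega\bs/2}\prod_{l\ne j}\chi_l(s_l)$ satisfies $|\mathcal E|\ge1/\Lambda$. By \eqref{eq:taylor} and \eqref{eq:D},
\begin{align}
\phi(\bu)=\mathcal E\chi_j(\tau),\qquad(B^{-1}D(\bu))_j=\mathcal Eh_j(\tau),\qquad|(B^{-1}D(\bu))_l|\le3K\tau^2w_{jl}^2|\mathcal E\chi_j(\tau)|\quad(l\ne j). \label{eq:coords}
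\end{align}
Consequently $\bff_j^TD(\bu)=\gamma_j\mathcal E(h_j(\tau)+\rho)$, where
\[
|\rho|\le24K\varepsilon^3\tau^2|\chi_j(\tau)|\le\frac{\tau^2|\chi_j(\tau)|}{100T}.
\]
Since $1/(8|\gamma_j|^3)\in[0.09,0.18]$, we obtain
\begin{align}
|h_j(\tau)|-0.19\,\frac{\tau^2|\chi_j(\tau)|}T\ \le\ \frac{\Psi_j(t)}{|\gamma_j\mathcal E|}\ \le\ |h_j(\tau)|-0.08\,\frac{\tau^2|\chi_j(\tau)|}T. \label{eq:sandwich}
\end{align}
At $t=\tau_j/|\gamma_j|$, Lemma~\ref{lem:freq} and the left inequality give $\Psi_j(t)\ge1/\Lambda$.

Now suppose that $\Psi_j(t)>0$. The right inequality in \eqref{eq:sandwich} gives $\tau^2|\chi_j(\tau)|<12.5\,T|h_j(\tau)|$. Hence $|\rho|\le|h_j(\tau)|/8$, and $\lambda=h_j(\tau)/(h_j(\tau)+\rho)$ satisfies $|\lambda-1|\le1/7$. In particular, $|\lambda|/\re\lambda\le4/3$. By \eqref{eq:coords},
\[
B^{-1}\widetilde\bb_j(t)=\frac{\re\lambda}{\gamma_j}\Big(\be_j+\sum_{l\ne j}X_{lj}\be_l\Big),\qquad|X_{lj}|\le50KTw_{jl}^2.
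\]
Set $X_{jj}=0$. Every row sum and every column sum of $(|X_{lj}|)$ is at most $200KT\varepsilon^2$. By the Schur test, $\|X\|\le200KT\varepsilon^2$. Thus $\err(\widetilde B)\le\|(I+X)^{-1}-I\|\le250KT\varepsilon^2$.
\end{proof}

\subsection{The comparative score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
(a) The score is invariant under signed permutations of the rows, so take $F=B^{-1}$. Let $s=\bb_i^T\bu$. By \eqref{eq:D},
\[
|\bff_i^TD(\bu)|\le|h_i(s)|\qquad\text{and}\qquad|\bff_i^TD(s\bff_i)|=|h_i(s)|e^{-\Omega_{ii}s^2/2}.
\]
Since $\Omega_{ii}\le K\sigma^2$, no term in \eqref{eq:score} is positive.

(b) Let $W=FB$, $V=W^{-T}$ and $\alpha=K\sigma^2/2$. From $\|WS_yW^T-I\|\le1/40$, the singular values of $W$ lie in $[0.98,1.02]$. Hence $\|V-W\|\le0.05$. Put $g_i(s)=|\bff_i^TD(s\bff_i)|$. By \eqref{eq:taylor} and \eqref{eq:D},
\begin{align}
g_i(s)\le2Ks^2\sum_m|W_{im}|^3\le3Ks^2. \label{eq:g}
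\end{align}

First apply the bound on the score at $\bu=tB^{-T}\be_l$, with $0<t\le T$. Here $\bb_i^T\bu=tV_{il}$ and $D(\bu)=h_l(t)e^{-\Omega_{ll}t^2/2}B\be_l$. Therefore
\begin{align}
|W_{il}|\,|h_l(t)|\,e^{-\alpha t^2}\le e^{\alpha t^2V_{il}^2}g_i(tV_{il})+\varepsilon. \label{eq:first}
\end{align}
Next apply it at $\bu=s\bff_i$, with $|s|\le2T$. For $m\ne i$ we have $\bb_m^T\bu=0$, and $D(0)=0$, so $|\bff_m^TD(\bu)|\le\varepsilon$. Since $(B^{-1}D(\bu))_l=\sum_mV_{ml}\bff_m^TD(\bu)$, equation \eqref{eq:D} gives
\begin{align}
|V_{il}|\,g_i(s)\le|h_l(sW_{il})|+2k\varepsilon. \label{eq:second}
\end{align}

Fix an entry with $|W_{il}|\le3/4$. Then $|V_{il}|\le0.8$, and $p:=|W_{il}V_{il}|\le0.6$. Combining \eqref{eq:first} with \eqref{eq:second} at $s=tV_{il}$, and using $e^{\alpha T^2}\le\Lambda$, yields
\begin{align}
p\,|h_l(t)|\le e^{2\alpha t^2}|h_l(pt)|+\Lambda\varepsilon\qquad(0<t\le T). \label{eq:descent}
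\end{align}
By \eqref{eq:taylor}, the function $H(t)=|h_l(t)|\,t^{-3/2}e^{-4\alpha t^2}$ is at most $2K\sqrt t$. It therefore attains its maximum on $(0,T]$ at some point $t_*$. Lemma~\ref{lem:freq} gives $H(t_*)\ge H(\tau_l)\ge1/\Lambda$. Hence $t_*\ge1/\Lambda$ and $|h_l(t_*)|\ge1/\Lambda$.

By maximality, and because $4(1-p^2)\ge2$,
\[
|h_l(pt_*)|\le p^{3/2}e^{-2\alpha t_*^2}|h_l(t_*)|.
\]
Substituting this into \eqref{eq:descent} gives $p(1-\sqrt{0.6})|h_l(t_*)|\le\Lambda\varepsilon$, so $p\le\Lambda\varepsilon$. Also, \eqref{eq:first} at $t_*$ and \eqref{eq:g} give $|W_{il}|\le\Lambda(|V_{il}|+\varepsilon)$. Multiplying by $|W_{il}|$, we obtain $W_{il}^2\le\Lambda\varepsilon$.

Thus every entry of $W$ has absolute value either above $3/4$ or at most $\Lambda\sqrt\varepsilon$. We may assume that $k\Lambda\sqrt\varepsilon\le1/2$, since otherwise the conclusion is trivial with a larger $\Lambda$. Every row and every column of $W$ has norm in $[0.98,1.02]$, so each contains exactly one entry above $3/4$. The conditions $(WS_yW^T)_{ii}=1\pm\varepsilon$ and $(S_y)_{ll}=1$ put these entries within $\Lambda\sqrt\varepsilon$ of $\pm1$.
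\end{proof}

\subsection{Finite samples}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Estimate $S$ once. Estimate $\phi(\bu)$ and $\nabla\phi(\bu)=\E[i\bx e^{i\bu^T\bx}]$ from a fresh batch of observations at each point $\bu$ that the algorithm requests. Once $S$ is accurate, the row normalization ensures that every requested point has norm at most $\Lambda$. There are at most $\Lambda L^2/\xi^2$ requests, and $\E\|\bx\|^4\le\Lambda$. By Chebyshev's inequality and a union bound, $(\Lambda L/(\xi\zeta))^{O(1)}$ observations make all estimates of $S$, $\phi$ and $D$ accurate to within $\xi$, with probability at least $1-\zeta$. We work on this event.

The functions $\phi$ and $D$ are $\Lambda$-Lipschitz on the relevant ball. For kept matrices and $\bu\in\mathcal U$, we have $|\bb_i^T\bu|\le3T$, so the exponential factor in \eqref{eq:score} is at most $\Lambda$. Estimation and discretization therefore change $\Psi_j$ and $\Delta$ by at most $\Lambda\xi$.

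Consider a candidate with error $\varepsilon\le r_\sigma$. The proof of Theorem~\ref{thm:local} uses the row normalization only through $0.9\le|\gamma_j|\le1.1$, which still holds with the estimated $S$. The chosen frequencies satisfy $\Psi_j(t_j)\ge1/\Lambda$, so the denominators in \eqref{eq:step} have modulus at least $1/\Lambda$. One round therefore produces error at most $\varepsilon/8+\Lambda\xi\le r_\sigma$. After all rounds and the final normalization, we have a matrix $F_*$ with $\|F_*-\Pi B^{-1}\|\le\Lambda\xi$ for some $\Pi$. This matrix is kept, because $\|S_y-I\|\le1/100$.

By Theorem~\ref{thm:score}(a) and Lipschitz continuity, $\Delta(F_*|\mathcal U)\le\Lambda\xi$. The selected matrix $F$ therefore also satisfies $\Delta(F|\mathcal U)\le\Lambda\xi$. The set $\mathcal U$ contains $\mathcal U(F)$ and $\mathcal U(F_*)$, and every point of $\mathcal U(B^{-1})$ is within $\Lambda\xi$ of $\mathcal U(F_*)$. So Theorem~\ref{thm:score}(b) applies with $\varepsilon=\Lambda\xi$. It gives
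\[
\min_\Pi\|F^{-1}-B\Pi\|\le\Lambda\sqrt\xi.
\]

Finally, consider a candidate with $\|\widehat B_i\|,\|\widehat B_i^{-1}\|\le k^K$. The matrix $W$ in the definition of $\Am(\widehat B_i)$ satisfies $\|W\|,\|W^{-1}\|\le\Lambda$, so all its row and column maxima are at least $1/\Lambda$. The Amari error is therefore $\Lambda$-Lipschitz in $B$ on a neighborhood of radius $1/\Lambda$. It is also unchanged when $B$ is replaced by $B\Pi$. None of the quantities $\Lambda$ depends on $\xi$, so taking $\xi=\zeta^2(\sigma/k)^{C'}$ with $C'$ large proves both claims.
\end{proof}

\end{document}
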